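# Estimation in Dense No Self-Censoring Models Without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

The no self-censoring model identifies the full data law when data are missing non-monotonically and not at random. Existing estimators that avoid modeling this law rely on rows which are complete or lack a single entry. With $k$ variables, such rows are typically exponentially rare.

We show that the pairwise log-linear version of the model can be fitted without them, even when every missingness indicator depends on all other variables and all other indicators. In place of sparsity, we bound the operator norms of the two interaction matrices. If these norms are below an inverse power of $\log N$, any constant fraction of the entries may be missing, and a polynomial time estimator recovers all the parameters from $N$ rows with squared error $O(k^2/N)$. If the norms are arbitrary constants and $N$ is polynomial in $k$, the error is $k^{2+o(1)}/N$ with $k^{1-o(1)}$ entries missing per row. Low dimensional functionals of the full data law are estimated at the same rates. The full data law is not modeled, and no partition function is computed.

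## 1 Introduction

Shpitser [17] and Sadinle and Reiter [16] introduced a model in which the missingness of a variable may depend on everything except that variable itself. The model is attractive because the analyst does not have to guess which dependences are absent.

This generality makes estimation difficult. The procedure in [17] fits the model for each indicator on rows where all other variables are observed. It then reweighs the complete rows, using a normalizing constant with $2^k$ terms. If each of $k$ variables is missing independently with odds of order $\theta$, a usable row has probability $e^{-\Omega(\theta k)}$. Fitting the model when no such rows exist, and making the estimators feasible in high dimensions, were both left open in [17].

We solve these problems for the pairwise log-linear model under a spectral condition. The condition permits a complete graph with all weights of size $k^{-1/2}$, up to logarithms. The absolute weights entering one indicator then sum to nearly $\sqrt k$, and its conditional probability cannot be evaluated in any row.

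The obstacle is a circularity. Correcting a row for selection requires its missingness odds, and estimating the odds requires a corrected row. We show that this circle can be made a contraction. Each pass gives up a small random set of observed entries, and produces a noisy copy of the whole row whose law is closer to that of the true row plus independent Gaussian noise. Logarithmically many passes suffice. With the resulting copy we can thin the row until it is almost exactly missing completely at random (MCAR), and we can form estimating equations for the unknown mechanism.

Section 2 collects standard inequalities. Section 3 defines the model and discusses earlier work. Section 4 analyzes the contraction. Section 5 proves the main result, Theorem 2. Section 6 shows that thinning cannot avoid a logarithmic restriction on the norm, and Section 7 concludes.

## 2 Divergences and Couplings

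We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Scalar operations act on vectors coordinatewise, and $\circ$ is the coordinatewise product. We use the chain rule, data processing and Pinsker's inequality for the Kullback-Leibler divergence, along with the following facts.

**(F1)** (Han's inequality for relative entropies [3, Ch. 4].) If $M\sim P$ on $\{0,1\}^k$ and $Q$ is a product law, then $\mathrm{KL}(P\|Q)\le\sum_i E\,\mathrm{KL}(P(M_i\mid M_{-i})\|Q_i)$.

**(F2)** (Talagrand [18].) Any $G\sim P$ on $\mathbb R^k$ can be coupled with $\tilde G\sim\mathcal N(l,vI)$ so that $E|G-\tilde G|^2\le 2v\,\mathrm{KL}(P\|\mathcal N(l,vI))$.

**(F3)** We have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le (p-p')^2/(p'(1-p'))$. If the two laws have log odds $x$ and $y$, we write the divergence as $\mathrm{kl}(x,y)$. Taylor's theorem gives $\mathrm{kl}(x,y)\le\frac12(x-y)^2\min\{\frac14,e^{\max(x,y)}\}$.

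## 3 The Model, and Prior Work on No Self-Censoring

The full data vector $L$ takes values in $[-1,1]^k$. We observe $R\in\{0,1\}^k$ and the entries $L_i$ with $R_i=1$. Let $M=1-R$. The pairwise, linear member of the log-linear family in [17] is

$$p(M=m\mid L=l)=\frac1{Z(l)}\exp\Big\{b^\top m+m^\top Wl+\tfrac12m^\top Jm\Big\},\tag{1}$$

where $J$ is symmetric and both $W$ and $J$ have zero diagonal. The restriction $W_{ii}=0$ is no self-censoring. The log odds of $M_i=1$ given $(L,M_{-i})$ is the $i$th entry of

$$\ell=b+WL+JM=\Theta X,\qquad \Theta=(b/\sqrt k,\;W,\;J),\qquad X=(\sqrt k,\;L,\;M).$$

Throughout, $\theta$ will bound the conditional odds of missingness, $\mu$ is the missingness rate after thinning, and $T\ge1$ is an accuracy parameter. We consider two regimes.

**Regime I (any missingness rate).** Fix $\theta>0$ and $\mu\in(\frac{\theta}{1+\theta},1)$. We require $\|W\|\le(c/T)^{3/2}$ and $\|J\|\le c/T$.

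**Regime II (any interaction strength).** Fix $K\ge1$ and $\delta\in(0,\frac12]$. We require $\|W\|,\|J\|\le K$ and $\theta\le\exp(-\sqrt T/c)$, and put $\mu=\theta^{1-\delta}$.

Here $c>0$ is sufficiently small in terms of the fixed constants, and never depends on $k$ or $T$. For scale, a matrix with random entries $\pm w/\sqrt k$ has norm $O(w)$ with high probability.

Malinsky, Shpitser and Tchetgen Tchetgen [12] developed the semiparametric theory of no self-censoring. They assume that complete rows have probability bounded away from zero, and also use the rows with one missing entry. Nabi, Bhattacharya and Shpitser [13] showed that missing data DAGs with an identified full law are submodels of this model. Phung et al. [15] handle unsupported patterns, including an example without complete cases, by exploiting edges absent from the graph.

High dimensional guarantees are available for MCAR data [9, 11] and for censored Gaussians [2]. If a fraction of the rows may be masked arbitrarily, high accuracy requires exponentially many samples even for a Gaussian mean [5]. We know of no earlier polynomial guarantee for (1) with dense weights of the size considered here.

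Several of our tools are borrowed. The first step of our procedure is the Hubbard-Stratonovich transform, which is familiar from work on spectral conditions for Ising models [1, 7]. Turning discrete observations into Gaussian ones by rejection is standard in average-case reductions [4]. We correct exponentials for Gaussian noise as in [14], and our estimating equations are of calibration type [6]. Deliberately added missingness was used for a different kind of bias reduction in [8].

## 4 Thinning a Single Row

The procedure has tuning parameters $\tau>\theta$, $\sigma$, $q$ and $n$. Put

$$\lambda=\log(\tau/\theta),\qquad \gamma_t=\tau(1-2q)^{-t},\qquad a_t=1+\tau-\gamma_t,\qquad o(y)=\min(e^y,\tau).$$

Note that $a_0=1$ and that $o$ is $\tau$-Lipschitz. We need

$$
\begin{gathered}
q\le\tfrac14,\quad \sigma^2\le\tfrac\lambda2,\quad \|W\|\le q\sigma,\quad\|J\|\le\sigma^2,\quad \frac{\gamma_n}{1+\tau}+2\sigma^2\tau^2\le\mu,\\
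\rho\equiv\frac{2\tau\sigma^2}{1-\mu}\le\tfrac12,\quad \rho^n\le e^{-T},\quad \eta\equiv(1+\sigma^2)e^{-\lambda^2/(32\sigma^2)}\le e^{-T}.
\end{gathered}\tag{2}
$$

These conditions imply $a_n\ge(1+\tau)(1-\mu+2\sigma^2\tau^2)$.

In Regime I, fix $\tau>\theta$ with $\tau/(1+\tau)<\mu$, and take $n=\lceil T\rceil$ and $q=\sigma^2=c/T$. For small $c$ we have $\gamma_n\le\tau e^{8c}$ and $\rho\le1/e$, and (2) holds.

In Regime II, take $\tau=\theta^{1-\delta/2}$, $q=\frac14$, $\sigma=4K$ and $n=\lfloor\log_2(\mu/(2\tau))\rfloor$. For small $c$ we have $\gamma_n\le\mu/2$ and $\rho\le\sqrt\theta$. Both $\rho^n$ and $\eta$ are $\exp(-\Omega(\log^2\theta))$, so (2) holds again.

Choose $v$ so that $P(|\mathcal N(0,v)|\le1)=q$. Then $v\le q^{-2}$, so $v\|W\|^2\le\sigma^2$. With $f_v$ the $\mathcal N(0,v)$ density and $|x|\le1$, define the probability densities

$$\nu(y)=\frac{f_v(|y|+1)}{1-q},\qquad \nu_x(y)=\frac{f_v(y-x)-f_v(|y|+1)}{q}.$$

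The mixture $(1-q)\nu+q\nu_x$ is $\mathcal N(x,v)$.

**The procedure.** The mask $A^t$ marks the entries still available, and $F^t$ marks the entries used to build the noisy copy $G^t$. All draws use fresh randomness.

1. Draw $h\sim\mathcal N((J+\sigma^2I)M,\;J+\sigma^2I)$. Set $A^0=R$ and $F^0=0$. Carry out steps 2 and 3 for $t=0,\dots,n$, omitting step 3 when $t=n$.

2. Draw $G^t_j$ from $\nu_{L_j}$ if $F^t_j=1$, and from $\nu$ otherwise. Set
$$Y^t=b+WG^t+h-\sigma^2+\mathcal N(0,\sigma^2I-vWW^\top).$$

3. If $A^t_j=0$, set $A_j^{t+1}=F_j^{t+1}=0$. If $A_j^t=1$, then with probability $a_{t+1}/a_t$ set $A^{t+1}_j=1$ and draw $F^{t+1}_j\sim\mathrm{Ber}(q)$. With the remaining probability $2q\gamma_{t+1}/a_t$, set $A_j^{t+1}=0$ and draw $F_j^{t+1}\sim\mathrm{Ber}(\pi_t(Y^t_j))$, where
$$\pi_t(y)=\frac{1+o(y)-a_{t+1}}{2\gamma_{t+1}}\in[q,\tfrac12].$$

4. Draw $S_j\sim\mathrm{Ber}\big(A^n_j(1-\mu)(1+o(Y^n_j))/a_n\big)$, and keep the entries with $S_j=1$.

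Since $F^t\le R$ and $S\le R$, only observed values are read. After two matrix square roots have been computed, each round takes $O(k^2+k/q)$ expected arithmetic and sampling operations.

For the rest of this section we condition on $L=l$. We allow the true mechanism to be any strictly positive law of $M$, with conditional log odds $\ell^*$. The procedure is run with a parameter $\Theta$ that may be wrong. Define

$$\mathcal E(l)=E\big[\,|\ell-\ell^*|^2+|(\ell^*-\log\theta)_+|^2\;\big|\;L=l\,\big].$$

This vanishes if the parameter is correct and the odds are at most $\theta$. Also define

$$\zeta=h-JM-\tfrac{\sigma^2}2,\qquad u=\ell+\zeta=b+Wl+h-\tfrac{\sigma^2}2,\qquad u^*=\ell^*+\zeta .$$

Given $M$, we have $\zeta_i\sim\mathcal N(\sigma^2(M_i-\frac12),\sigma^2)$. Let $\phi(x)=E\,o(x+\sigma\xi-\sigma^2/2)$ for a standard normal $\xi$. Given $h$, let $Q_t$ be the product law on $\{0,1\}^k$ with means $a_t/(1+\phi(u_j))$.

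Our first lemma says that conditioning on $h$ makes the indicators nearly independent.

**Lemma 1** *The log odds of $M_i=1$ given $(h,M_{-i})$ is $u_i^*$. Moreover,*
$$H\equiv E\,\mathrm{KL}(p(R\mid h)\,\|\,Q_0)\le ke^{-T}+\mathcal E(l)/2.$$

*Proof:* Given $M=m$, the density of $h$ relative to $\mathcal N(0,J+\sigma^2I)$ is $\exp\{m^\top h-\frac12m^\top(J+\sigma^2I)m\}$. Bayes' rule gives the first claim.

Let
$$d(x)=x-\log\phi(x)=-\log E\min(e^{\sigma\xi-\sigma^2/2},\tau e^{-x})\ge0 .$$
Both $d$ and $\log\phi$ are nondecreasing, so both are 1-Lipschitz. Exponential tilting gives $e^{-d(x)}\ge P(\sigma\xi+\sigma^2/2\le\log\tau-x)$. Hence
$$d(\log\theta+\lambda/2)\le-\log P(\sigma\xi\le\lambda/4)\le e^{-\lambda^2/(32\sigma^2)},$$
and therefore
$$d(u_i^*)\le e^{-\lambda^2/(32\sigma^2)}+(\zeta_i-\lambda/2)_++(\ell_i^*-\log\theta)_+ .$$
Since $E(\zeta_i-\lambda/2)_+^2\le E(\sigma\xi-\lambda/4)_+^2\le\sigma^2e^{-\lambda^2/(32\sigma^2)}$, we get

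$$E|d(u^*)|^2\le4k\eta+2E|(\ell^*-\log\theta)_+|^2.\tag{3}$$

By (F1) and the Lipschitz property,

$$H\le\sum_iE\,\mathrm{kl}(u_i^*,\log\phi(u_i)),\qquad |u_i^*-\log\phi(u_i)|\le d(u_i^*)+|\ell_i-\ell_i^*|.\tag{4}$$

The result follows from (3), (4) and $\mathrm{kl}(x,y)\le(x-y)^2/8$. □

We measure progress by how far $F^t$ is from an MCAR mask independent of $(h,A^t)$:
$$D_t=E\,\mathrm{KL}\big(p(F^t\mid h,A^t)\,\|\,\mathrm{Ber}(q)^k\big).$$

**Lemma 2** *(a) $Y^t$ can be coupled with a vector $\tilde Y^t$, whose law given $(h,A^t)$ is $\mathcal N(u-\sigma^2/2,\sigma^2I)$, so that $E|Y^t-\tilde Y^t|^2\le2\sigma^2D_t$.*

*(b) $D_{t+1}\le H+\rho D_t$. Consequently $D_n\le2H+ke^{-T}$.*

*Proof:* (a) The rule that draws $G^t$ from $F^t$ maps $\mathrm{Ber}(q)^k$ to $\mathcal N(l,vI)$. Apply data processing and (F2) conditionally on $(h,A^t)$. This gives $\tilde G\sim\mathcal N(l,vI)$, independent of $(h,A^t)$, with $E|G^t-\tilde G|^2\le2vD_t$. Form $\tilde Y^t$ from $\tilde G$ using the same added noise as in step 2, and recall that $v\|W\|^2\le\sigma^2$.

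(b) Condition on $h$, and compare the actual round with an ideal one. In the ideal round we draw $A^t\sim Q_t$, draw $(Y^t,\tilde Y^t)$ from the coupling in (a) given $A^t$, and run step 3 using $\tilde Y^t$.

In the ideal round $\tilde Y^t$ is independent of $A^t$, and both have independent coordinates. The outputs are therefore independent across $j$. We have $P(A^{t+1}_j=1)=a_{t+1}/(1+\phi(u_j))$, and on this event $F_j^{t+1}\sim\mathrm{Ber}(q)$. Since $E\,o(\tilde Y_j^t)=\phi(u_j)$,

$$P(A^{t+1}_j=0,F_j^{t+1}=1)=\frac{2q\gamma_{t+1}}{1+\phi(u_j)}\cdot\frac{1+\phi(u_j)-a_{t+1}}{2\gamma_{t+1}}=q\,P(A_j^{t+1}=0).$$

So the ideal output has law exactly $Q_{t+1}\otimes\mathrm{Ber}(q)^k$.

Now apply the chain rule to the two joint laws of $(A^t,Y^t,\tilde Y^t,A^{t+1},F^{t+1})$, and average over $h$. The actual law of $A^t$ comes from that of $R$ by retaining each entry independently with probability $a_t$, and $Q_t$ comes from $Q_0$ in the same way. The first stage therefore contributes at most $H$. The coupling stage contributes zero. By (F3), coordinate $j$ of step 3 contributes at most

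$$\frac{2q\gamma_{t+1}}{a_t}\cdot\frac{2}{q}\cdot\frac{(o(Y_j^t)-o(\tilde Y_j^t))^2}{4\gamma_{t+1}^2}\le\frac{\tau}{1-\mu}(Y^t_j-\tilde Y_j^t)^2 .$$

By (a) and data processing,
$$E\,\mathrm{KL}\big(p(A^{t+1},F^{t+1}\mid h)\,\|\,Q_{t+1}\otimes\mathrm{Ber}(q)^k\big)\le H+\rho D_t .$$
The left side is at least $D_{t+1}$ by the chain rule. The last claim follows from (2) and $D_0=-k\log(1-q)\le k$. □

**Theorem 1** *Under (2), and in particular in both regimes, every $l\in[-1,1]^k$ satisfies*
$$\mathrm{KL}\big(p(S\mid L=l)\,\|\,\mathrm{Ber}(1-\mu)^k\big)\le4ke^{-T}+2\mathcal E(l).$$

*Proof:* Run step 4 with $A^n\sim Q_n$ and $\tilde Y^n$. The outputs are independent, with means
$$\frac{a_n}{1+\phi(u_j)}\cdot\frac{(1-\mu)(1+\phi(u_j))}{a_n}=1-\mu .$$
By (2), the nonzero probabilities in step 4 lie between $(1-\mu)/a_n$ and $1-2\sigma^2\tau^2$. By (F3), using $Y^n_j$ in place of $\tilde Y_j^n$ costs a divergence of at most $(Y_j^n-\tilde Y_j^n)^2/(2\sigma^2)$. The chain rule argument of Lemma 2 bounds the total by $H+D_n\le3H+ke^{-T}$. Now apply Lemma 1. □

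Theorem 1 holds for each $l$, so it assumes nothing about the full data law. It also does not use $W_{ii}=0$. That restriction is what allows us to learn the mechanism.

## 5 Estimation

We observe $N\ge3$ independent rows and set $T=\log N$. For a fixed $\kappa\in(0,1]$, we assume the following.

**(A1)** The mechanism is (1), with an unknown parameter $\Theta^*$ in Regime I or Regime II.

**(A2)** With probability at least $1-N^{-2}$, all the odds $e^{\ell^*_i}$ lie in $[\kappa\theta,\theta]$. Also $Ee^{4\ell_i^*}\le\theta^4$ for each $i$.

**(A3)** The covariance matrix of the vector $(L,M/\sqrt\theta)$ is at least $\kappa I$.

Assumption (A2) is positivity for one indicator at a time. Assumption (A3) is the non-collinearity condition that one would impose for pseudo-likelihood with complete data. We place no upper bound on the covariance.

Write $\Delta=\Theta-\Theta^*$, with blocks $\Delta^W$ and $\Delta^J$ for the two matrices. Put $e=\Delta X=\ell-\ell^*$, and define the risk $\mathcal R(\Theta)=E|e|^2$.

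**Theorem 2** *There are absolute constants $C_0$ and $\delta_0>0$ with the following property. Fix $\kappa$ and the constants of either regime, with $\delta\le\delta_0$ in Regime II, and let $c$ be sufficiently small. There is a polynomial time estimator $\hat\Theta$ which, under (A1)–(A3), satisfies*
$$E\,\mathcal R(\hat\Theta)+E\|\hat\Theta-\Theta^*\|_F^2\le C\,\theta^{-C_0}\,\frac{k^2}{N},$$
*where $C$ depends only on the fixed constants.*

In Regime I the bound is $O(k^2/N)$, the usual parametric order for this number of parameters. In Regime II with $N$ polynomial in $k$, we may take $\theta=k^{-o(1)}$, and the bound is $k^{2+o(1)}/N$.

**The estimator.** Let $\mathcal K$ be the convex set of parameters in (1) with $\|W\|\le q\sigma$, $\|J\|\le\sigma^2$ and
$$|b|\le\sqrt k\,(|\log\theta|+|\log\kappa|+q\sigma+\sigma^2).$$
By (A1) and (A2), it contains $\Theta^*$.

Let $\psi$ equal the exponential function on $\mathcal I=[\log(\kappa\theta)-\lambda,\;\log\tau]$, continued along its tangent lines on both sides. Given $\Theta\in\mathcal K$ and a row, run the procedure of Section 4, and abbreviate $A=A^n$, $a=a_n$, $Y=Y^n$. For a constant $\Gamma\ge1$ chosen below, define

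$$r=\frac Aa\circ(1+\psi(Y))-1,\qquad z=\frac Aa\circ(1+o(Y))-1,$$
$$\hat X=\Big(\sqrt k,\;\;(1+z)\circ L,\;\;1-\frac Aa-\Gamma z\Big).$$

These are observable, because $1+z_j=0$ whenever $L_j$ is missing. Starting from $\Theta_1=0$, use row $t$ to update

$$\Theta_{t+1}=\Pi_{\mathcal K}\big(\Theta_t-\omega_t\,r\hat X^\top\big),\qquad\text{and return}\qquad\hat\Theta=\frac{2}{N(N+1)}\sum_{t=1}^Nt\,\Theta_t .$$

The step sizes $\omega_t$ are given in the proof. The Frobenius projection $\Pi_{\mathcal K}$ is a semidefinite program, and solving it to inverse polynomial accuracy suffices.

**Conventions.** Below, $C$ depends only on the fixed constants and not on $c$, while $C_0$ is absolute. Both may change between lines. We write $x\lesssim y$ for $x\le C(\mu/\theta)^{C_0}y$. The hidden factor is thus a constant in Regime I, and $C\theta^{-C_0\delta}$ in Regime II. We write $\varepsilon$ for any quantity of the form $C\theta^{-C_0}k^2/N$.

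In both regimes, $\theta\lesssim\psi'\le\tau\lesssim\theta$ and $1-a\lesssim\theta$, while $\theta$, $\sigma$ and $1/a$ are bounded. On $\mathcal K$ we always have

$$|\Theta X|^2+\|\Theta\|_F^2\le Ck(1+\log^2\theta).\tag{5}$$

We may therefore assume $N\ge k$ and $N\ge C/\theta$, since otherwise the theorem is immediate.

Assumption (A3) gives

$$\|\Delta^W\|_F^2+\theta\|\Delta^J\|_F^2\le\mathcal R/\kappa.\tag{6}$$

Also $b-b^*=Ee-\Delta^WEL-\Delta^JEM$, so $|b-b^*|/\sqrt k\le\sqrt{\mathcal R}+\|\Delta^W\|+\|\Delta^J\|$. Hence $\kappa'\|\Delta\|_F^2\le\mathcal R$ for some $\kappa'\gtrsim\theta$.

Fix $\Theta\in\mathcal K$. We compare $r$ and $z$ with an oracle residual. Write $A=R\circ U$, where $U\sim\mathrm{Ber}(a)^k$ is independent of $(L,M,h)$. Let $\xi\sim\mathcal N(0,I)$ be independent of all these, and set

$$Y^*=u^*-\frac{\sigma^2}2+\sigma\xi,\qquad s=\frac Aa\circ(1+e^{Y^*})-1 .$$

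Let $\mathcal F_i$ be generated by $L$, $h$ and $(M_j,U_j,\xi_j)_{j\ne i}$.

**Lemma 3** *(a) $E[s_i\mid\mathcal F_i]=0$ and $Es_i^2\lesssim\theta$.*

*(b) For $i\neq j$, we have $\theta^2\lesssim E[M_iM_j]\lesssim\theta^2$ and*
$$E[s_is_j\mid L]=(e^{\Delta^J_{ij}}-1)\,E[M_iM_j\mid L].$$

*(c) If $B$ is $\Delta^W$, $(\Delta^W)^\top$ or $\Delta^J$, then $E|Bs|^2+E|B(L\circ s)|^2\lesssim\mathcal R$.*

*(d) $E|\psi(Y^*)-e^{Y^*}|^2+E|o(Y^*)-e^{Y^*}|^2\le\varepsilon$.*

*(e) Averaging over $L$, we have $ED_n\lesssim\theta\mathcal R+\varepsilon$.*

*Proof:* (a) Averaging over $U_i$ and $\xi_i$ turns $s_i$ into $\bar s_i=R_ie^{u_i^*}-M_i$. This has conditional mean zero by Lemma 1. Next, $s_i=-1$ with probability at most $\theta+1-a$, and otherwise $s_i=(1-a+e^{Y_i^*})/a$. Given $(L,M)$,

$$Y_i^*-\ell_i^*\sim\mathcal N(\sigma^2(M_i-1),2\sigma^2).\tag{7}$$

So $Ee^{4Y_i^*}\le C\theta^4$ by (A2), and the variance bound follows.

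(b) We have $E[M_iM_j]=E[M_j/(1+e^{-\ell^*_i})]$ and $EM_j=E[1/(1+e^{-\ell_j^*})]$. The bounds on $E[M_iM_j]$ then follow from (A2) and $N\ge C/\theta$.

For the identity, condition on $L$, $h$ and the other indicators. Since $u^*=u-e$, switching $M_j$ from 0 to 1 multiplies $e^{u_i^*}$ by $\chi=e^{-\Delta^J_{ij}}$. The values $00,10,01,11$ of $(M_i,M_j)$ thus have weights $1,x,y,xy\chi$ for some $x,y>0$. At these values, $\bar s_i\bar s_j$ equals $xy,-y\chi,-x\chi,1$. The weighted sum is $xy(1-\chi)=xy\chi\,(\chi^{-1}-1)$, as claimed.

(c) Expand the squares and use (a) and (b). Each expectation is
$$\lesssim\theta\|B\|_F^2+\theta^2\sum_{i\ne j}|(B^\top B)_{ij}||\Delta^J_{ij}|\le\theta\|B\|_F^2+\theta^2\|B\|\|B\|_F\|\Delta^J\|_F .$$
Now use $\|B\|\le C$ and (6).

(d) By (A2), (7) and (2), we have $P(Y_i^*\notin\mathcal I)\le N^{-2}+2\eta^2\le3N^{-2}$. Both differences vanish on $\mathcal I$. At a point $y$ outside $\mathcal I$, they are at most $e^y+C(1+|y|+|\log\theta|)$. Apply Cauchy-Schwarz, bounding fourth moments by (5), (7) and $Ee^{4Y_i^*}\le C\theta^4$. Each coordinate contributes at most $C\theta^{-C_0}k/N$.

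(e) Since $\phi\le\tau$, (4) and (F3) give
$$EH\le\sum_iE\big[(d(u_i^*)^2+e_i^2)(\tau+\mathbf 1\{u_i^*>\log\tau\})\big].$$
As in (d), $P(u_i^*>\log\tau)\le2N^{-2}$. By (3), (5) and (A2), the right side is at most $\tau\mathcal R+\varepsilon$. Now apply Lemma 2(b). □

The next lemma shows that the update points towards the truth from everywhere in $\mathcal K$, so no initial estimator is needed.

**Lemma 4** *For a suitable constant $\Gamma$ there is $g\gtrsim\theta$ such that, for all $\Theta\in\mathcal K$,*
$$E[r^\top\Delta\hat X]\ge g\,\mathcal R(\Theta)-\varepsilon,\qquad E\|r\hat X^\top\|_F^2\le N\varepsilon.$$

*Proof:* Let $\tilde r,\tilde z,\tilde X$ be defined like $r,z,\hat X$, with the vector $\tilde Y=\tilde Y^n$ of Lemma 2 in place of $Y$. They are functions of $(L,A,\tilde Y)$, and this triple has the same law as $(L,A,Y^*+e)$. In expectations involving only these variables we may therefore take $\tilde Y=Y^*+e=u-\sigma^2/2+\sigma\xi$.

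*The ideal estimating function.* Put $\alpha=\tilde r-s$ and $\beta=\tilde z-s$. By Lemma 3(d),

$$\alpha=\frac Aa\circ\big(\psi(Y^*+e)-\psi(Y^*)\big)+\alpha',\qquad E|\alpha'|^2\le\varepsilon,$$

and the same holds for $\beta$ with $o$ in place of $\psi$. Hence

$$E|\alpha|^2+E|\beta|^2\lesssim\theta^2\mathcal R+\varepsilon.\tag{8}$$

Let $V=\Delta^W\mathrm{diag}(L)-\Gamma\Delta^J$ and $w=R-A/a$. Then $\|V\|\lesssim\Gamma\sigma$, and

$$\Delta\tilde X=e+V\tilde z+\Delta^Jw.\tag{9}$$

We pair $\tilde r$ with each of these three terms in turn.

First, $e_i$ is $\mathcal F_i$-measurable, so $E\,s^\top e=0$. By (A2) and (5),
$$\sum_iE[A_ie_i^2/a]=\sum_iE\frac{e_i^2}{1+e^{\ell_i^*}}\ge\frac{\mathcal R}{1+\theta}-\varepsilon .$$
With $g=\min\psi'/(4(1+\theta))$, we obtain

$$E\,\tilde r^\top e\ge4g\mathcal R-\sqrt{\varepsilon\mathcal R}-\varepsilon.\tag{10}$$

Second, $V$ has zero diagonal. This is where no self-censoring is used. For $j\ne i$, both $\tilde r_j$ and $\tilde z_j$ are $\mathcal F_i$-measurable, so $E\,s^\top V\tilde z=E\,\tilde r^\top Vs=0$. It follows that
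$$E\,\tilde r^\top V\tilde z=E\,\alpha^\top V\beta-E\,s^\top Vs .$$
By (8), $|E\,\alpha^\top V\beta|\lesssim\Gamma\sigma(\theta^2\mathcal R+\varepsilon)$. The entries of $\Delta^J$ are bounded, so by Lemma 3(b) there are $c_1\gtrsim1$ and $c_2\lesssim1$ with

$$
\begin{aligned}
E\,s^\top Vs&=\sum_{i\ne j}(e^{\Delta^J_{ij}}-1)\,E\big[M_iM_j(\Delta^W_{ij}L_j-\Gamma\Delta^J_{ij})\big]\\
&\le\theta^2\big(c_2\|\Delta^W\|_F\|\Delta^J\|_F-c_1\Gamma\|\Delta^J\|_F^2\big)\lesssim\theta^2\mathcal R/\Gamma .
\end{aligned}
$$

The last step completes the square and uses (6).

Third, $w_j$ has mean zero given all variables other than $U_j$, and $\tilde r_i$ does not involve $U_j$ when $i\neq j$. So $E\,\tilde r^\top\Delta^Jw=0$.

*The actual estimating function.* Since $\Delta\hat X-\Delta\tilde X=V(z-\tilde z)$,

$$r^\top\Delta\hat X-\tilde r^\top\Delta\tilde X=(r-\tilde r)^\top\Delta\tilde X+\tilde r^\top V(z-\tilde z)+(r-\tilde r)^\top V(z-\tilde z).\tag{11}$$

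Under the coupling of Lemma 2(a), Lemma 3(e) gives
$$E|r-\tilde r|^2+E|z-\tilde z|^2\lesssim\sigma^2\theta^3\mathcal R+\varepsilon .$$
The coordinates of $w$ are uncorrelated, so $E|\Delta^Jw|^2\lesssim\theta\|\Delta^J\|_F^2\lesssim\mathcal R$. Together with (8), (9) and Lemma 3(c), this gives
$$E|\Delta\tilde X|^2+E|V^\top\tilde r|^2\lesssim\Gamma^2(\mathcal R+\varepsilon).$$
Apply Cauchy-Schwarz to (11), and combine with (10) and the bounds following it:

$$4g\mathcal R-E[r^\top\Delta\hat X]\;\lesssim\; g\mathcal R\Big(\frac\theta\Gamma+\Gamma\sigma\sqrt\theta\Big)+\Gamma\big(\sqrt{\varepsilon\mathcal R}+\varepsilon\big).$$

In Regime I, choose $\Gamma$ large and then $c$ small, recalling that $\sigma^2\le c$. In Regime II, take $\Gamma=1$, choose $\delta_0$ so that the hidden factor is at most $C\theta^{-1/4}$, and recall that $\theta\le e^{-1/c}$. In both cases the first term, including its hidden factor, is at most $g\mathcal R$. The second is at most $g\mathcal R+\varepsilon$ by the AM-GM inequality. This proves the first claim.

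For the second claim, $|\hat X|^2\le Ck$ always. By Lemma 3(a), (8) and the bound on $r-\tilde r$, we have $E|r|^2\lesssim k+\mathcal R+\varepsilon$. This is at most $C\theta^{-C_0}k$ by (5) and $N\ge k$. □

*Proof of Theorem 2:* We use the weighted averaging argument of [10]. Take $\omega_t=2/(g\kappa'(t+1))$, and put $x_t=E\|\Theta_t-\Theta^*\|_F^2$. Projection onto $\mathcal K$ does not increase the distance to $\Theta^*$, so Lemma 4 gives
$$x_{t+1}\le x_t-2\omega_t\big(gE\mathcal R(\Theta_t)-\varepsilon\big)+\omega_t^2N\varepsilon .$$
Using $E\mathcal R(\Theta_t)\ge\kappa'x_t$ and rearranging,
$$gE\mathcal R(\Theta_t)\le\frac{g\kappa'}2\big((t-1)x_t-(t+1)x_{t+1}\big)+2\varepsilon+\omega_tN\varepsilon .$$
Multiply by $t$ and sum. The first terms telescope to a nonpositive number, leaving
$$g\sum_{t=1}^Nt\,E\mathcal R(\Theta_t)\le N(N+1)\varepsilon+\frac{2N^2\varepsilon}{g\kappa'} .$$
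The theorem follows from convexity of $\mathcal R$, the bounds $g,\kappa'\gtrsim\theta$, and $\kappa'\|\Delta\|_F^2\le\mathcal R$. □

To estimate functionals of the full data law, we thin a second set of $N$ rows using $\hat\Theta$.

**Corollary 1** *Under the assumptions of Theorem 2, the following hold with $\varepsilon=C\theta^{-C_0}k^2/N$.*

*(a) Any $m$ of the thinned rows are jointly within total variation distance $\sqrt{m\varepsilon}$ of $m$ independent draws of $L$ with entries deleted independently at rate $\mu$.*

*(b) Let $|f|\le1$ depend only on the variables in a set $\mathcal U$. The average of $f(L)\prod_{j\in\mathcal U}\frac{S_j}{1-\mu}$ estimates $Ef(L)$ with mean squared error at most $(1-\mu)^{-2|\mathcal U|}\varepsilon$.*

*(c) The average of $S\circ L/(1-\mu)$ estimates the whole vector $EL$ with expected squared Euclidean error at most $\varepsilon$.*

*Proof:* Apply Theorem 1 with parameter $\hat\Theta\in\mathcal K$. By Theorem 2, (A2) and (5),
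$$E\,\mathrm{KL}\big(p(S\mid L,\hat\Theta)\,\|\,\mathrm{Ber}(1-\mu)^k\big)\le\varepsilon .$$
Given $\hat\Theta$ the rows are independent, so additivity and Pinsker's inequality give (a).

In (b), the conditional variance is at most $(1-\mu)^{-2|\mathcal U|}/N$, and Pinsker's inequality bounds the squared conditional bias. In (c), the conditional variances sum to $O(k/N)$. For the bias, apply Pinsker's inequality to each coordinate given $L$. The marginal divergences from a product law sum to at most the joint divergence. □

## 6 A Lower Bound for Thinning

In Regime I with $J=0$, Theorem 1 gives total variation error at most $\sqrt{2k}\exp(-\frac c2\|W\|^{-2/3})$. We now show that no rule can make this error vanish, even when the mechanism is known.

**Theorem 3** *Fix $\theta>0$ and $\mu\in(0,1)$. There is $C$ such that for all small $w>0$ and all $k\ge C/w^2$, some mechanism (1) with $J=0$ and $\|W\|\le w$ has the following property. For every randomized rule mapping the observed row to a mask $S\le R$, there is $l\in\{0,1\}^k$, at which all odds lie in $[\theta/C,\theta]$, with*
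$$\mathrm{TV}\big(p(S\mid L=l),\,\mathrm{Ber}(1-\mu)^k\big)\ge e^{-C/w^2}.$$

*Proof:* Let $p_0=1/(1+\theta)$. Choose $\Lambda>0$ with $(1-\mu)\theta e^\Lambda\ge2$. Choose $n_0$ so that every point probability of $\mathrm{Bin}(n_0,p_0)$ is at most $1/32$. Put
$$n=\lceil2(n_0+1)\Lambda^2/w^2\rceil,\qquad x_0=(n_0+1)n,\qquad m=2x_0<k .$$
Let every variable but the last have missingness odds $\theta$. Let the last have odds $\theta e^{\Lambda(x-x_0)/n}$, where $x=\sum_{j\le m}l_j$. Then $\|W\|=\Lambda\sqrt m/n\le w$.

Draw $l$ uniformly among the vectors with $x$ ones in the first $m$ places and zeros elsewhere. Let $f(x)=P(S_k=1\mid R_k=1)$, and
$$\Phi(x)=f(x)-(1-\mu)\big(1+\theta e^{\Lambda(x-x_0)/n}\big).$$
Suppose the rule has error at most $\epsilon$ at all such $l$ with $x_0-n\le x\le x_0$. Then $|\Phi|\le(1+\theta)\epsilon$ on this range. On the other hand, $\Phi(x_0+n)\le-1$.

We next show that $f$ is too smooth for this to happen when $\epsilon$ is very small. Given the numbers of observed ones and zeros in the first $m$ places, and given $R_k=1$, the law of the observed row does not depend on $x$. So $f(x)$ is the mean of a fixed $[0,1]$-valued function of these two counts. Their generating function is $B(y)^xB(z)^{m-x}$, where $B(y)=1-p_0+p_0y$. Its $n$th forward difference in $x$ is
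$$p_0^n(y-z)^nB(y)^xB(z)^{m-x-n}.$$

Let $\|\cdot\|_1$ be the sum of the absolute coefficients of a polynomial, which is submultiplicative. Unimodality of the binomial law gives $\|(y-1)B(y)^{n_0}\|_1\le1/16$. Hence $\|(y-z)B(y)^{n_0}B(z)^{n_0}\|_1\le1/8$. For $x_0-n\le x\le x_0$, both $x$ and $m-x-n$ are at least $n_0n$. Writing $\nabla$ for the forward difference, we get $|\nabla^nf(x)|\le8^{-n}$ on this range.

On the same range, the other term of $\Phi$ has $n$th difference at most $\theta(e^{\Lambda/n}-1)^n\le8^{-n}$ in absolute value, provided $w$ is small. The discrete Taylor formula reads

$$\Phi(x_0+n)=\sum_{j<n}\binom{2n}{j}\nabla^j\Phi(x_0-n)+\sum_{i=0}^n\binom{2n-1-i}{n-1}\nabla^n\Phi(x_0-n+i).$$

The coefficients in the second sum add up to $\binom{2n}{n}\le4^n$. We obtain $1\le9^n(1+\theta)\epsilon+2^{1-n}$, so $\epsilon\ge9^{-n}/(2+2\theta)$. □

At a constant missingness rate, a norm bound can thus guarantee thinning with polynomially small error only if it is $O((\log k)^{-1/2})$. Theorem 1 shows that a bound of order $(\log k)^{-3/2}$ suffices.

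## 7 Conclusions

Under a spectral condition, the pairwise log-linear no self-censoring model can be fitted on the complete graph with polynomially many samples and polynomial computation. Neither complete rows nor a model for the full data law are needed. Under these conditions, this answers the two questions left open in [17].

The results have limits. They do not cover higher order interactions. The admissible norm in Regime I, and the admissible missingness rate in Regime II, decrease slowly with $N$. For a fixed mechanism our bounds therefore reach a small positive error rather than zero. The correct exponent of the logarithm for thinning lies between $1/2$ and $3/2$, and we have not determined it. Finally, Theorem 3 concerns thinning only, and it remains open whether another estimator can handle a constant norm and a constant missingness rate together.

## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

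[2] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, and Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[5] C. Caramanis, A. Kalavasis, and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.

[6] T. Chang and P. S. Kott. Using calibration weighting to adjust for nonresponse under a plausible model. *Biometrika*, 95, 2008.

[7] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

[8] F. Genans and E. Scornet. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641, 2026.

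[9] S. Goel, D. M. Kane, and A. R. Klivans. Learning Ising models with independent failures. In *COLT*, 2019.

[10] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[11] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

[12] D. Malinsky, I. Shpitser, and E. J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *Journal of the American Statistical Association*, 117, 2022.

[13] R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: completeness results. In *ICML*, 2020.

[14] T. Nakamura. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 77, 1990.

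[15] T. Phung, K. Reese, I. Shpitser, and R. Bhattacharya. Recursive equations for imputation of missing not at random data with sparse pattern support. arXiv:2507.16107, 2025.

[16] M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104, 2017.

[17] I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. In *Advances in Neural Information Processing Systems 29*, 2016.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.
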